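# The size of winning strategies in percolation games on rooted Galton–Watson trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a winning strategy for the percolation game on a Galton–Watson tree has to be. The size of a strategy is the number of positions that can arise when it is followed, and $N$ denotes the least size of a winning one. We determine the behaviour of $N$ at and near every *regular critical point*, meaning a non-degenerate continuous transition to draws. Such points include the known critical curves for Binomial, Poisson, Negative Binomial and $\{0,d\}$-valued offspring. At such a point, $\mathbf P[N>t]\sim C/\log^2t$, and, given that the duration $\mathcal T$ of the game is large, $\log N\sim c\,\mathcal T^{1/4}$ in probability. Nearby, let $\varepsilon$ be the distance from criticality, measured by the slope of the game's recursion at its fixed point. The mean of $N$ over decided games is $\exp\{(K+o(1))|\varepsilon|^{-1/4}\}$ on the side without draws, and the same holds with $K/\sqrt2$ on the other side. All these constants are explicit. Playing for the fastest win, with ties broken by birth order, raises this mean to the power $2\sqrt3/\pi+o(1)$.

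## 1. Introduction

### 1.1. Overview

In a percolation game, two players move a token down a random tree that carries traps and targets. Karmakar, Podder, Roy and Sadhukhan [8] determined when this game on a Galton–Watson (GW) tree can be drawn. They computed the critical curves for four families of offspring distributions, and gave a condition for the expected duration to be finite.

The duration measures only the depth of a winning strategy. The winner needs a reply to every defence, so her strategy is itself a tree. How many vertices must this tree have?

Consider the binary tree with traps of density $p$ and no targets, where draws occur exactly when $p<1/4$. At $p=1/4$ the game lasts at least $n$ rounds with probability of order $n^{-1/2}$. As $p\downarrow1/4$, its expected duration has order $(p-1/4)^{-1/2}$. Our results show that the size $N$ of the smallest winning strategy in the site game lives on a very different scale:
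$$\mathbf P[N>t]\sim\frac{8\pi^2}{9\log^2t}\quad\text{at }p=\tfrac14,\qquad\quad \log\mathbf E[N]\sim\frac{\sqrt\pi\,\Gamma(1/4)^2}{4\sqrt3}\,\big(p-\tfrac14\big)^{-1/4}\quad\text{as }p\downarrow\tfrac14 .$$

### 1.2. The games and the size of a strategy

A *parameter* is a triple $\omega=(\chi,p,q)$. Here $\chi$ is a distribution on $\mathbb N_0$ with $\chi(0)<1$, and $p,q\ge0$ satisfy $p+q<1$ and $p+q+\chi(0)>0$. Convergence of parameters means convergence of $(p,q)$ and weak convergence of $\chi$. We put $s=1-p-q$ and write $G$ for the generating function of $\chi$.

Each vertex of the GW tree $T_\chi$ is independently a *trap*, a *target* or *safe*, with probabilities $p$, $q$ and $s$. A token starts at the root, and the players alternately move it to a child of its current position. We use the conventions of [8, §3]: the player whose turn it is has won if the token is at a trap, and has lost if it is at a target or a safe leaf. This is the *site percolation game*. The case $p=q=0$ is the normal game of Holroyd and Martin [7].

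The *size* of a strategy is the number of vertices, including the root, that the token can visit when that strategy is followed. Let $N$ be the least size of a winning strategy, and let $\mathcal T$ be the least number of rounds within which a win can be forced. Both are infinite for a drawn game, and both are finite otherwise, by König's lemma.

The *bond* game is the site game conditioned on a safe root [8, §3.1]. Since $N=1$ and $\mathcal T=0$ when the root is not safe, all our theorems hold for the bond game too, with the right side of (1.1) divided by $s$.

### 1.3. The main results

The decreasing function
$$g(x)=1-q-sG(x)$$
has a unique fixed point $\alpha\in(0,1)$. Let $w$ be the smallest fixed point of $g^{(2)}=g\circ g$, so that $w^*=g(w)$ is the largest. Our assumptions give $g^{(2)}(0)>0$, and hence $0<w\le\alpha\le w^*<1$. The first player wins with probability $w$ and the second with probability $1-w^*$ ([8, Theorem 1.2], [7, Theorem 1]). We set
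$$\varepsilon=1-sG'(\alpha).$$

**Theorem 1.1.** *For every parameter, $\mathbf E[N;N<\infty]$ is finite if and only if $(g^{(2)})'(w)<1$. In particular, $\mathbf E[N]<\infty$ if and only if the probability of a draw is $0$ and $\varepsilon>0$.*

Our main concern is how this finiteness breaks down.

**Definition 1.2.** Put
$$\beta=\frac{G''(\alpha)}{G'(\alpha)},\qquad \sigma=\frac32\beta^2-\frac{G'''(\alpha)}{G'(\alpha)}.$$
A parameter is a *regular critical point* if the probability of a draw is $0$, $\varepsilon=0$ and $\sigma>0$. In that case $\beta>0$, and we write $\gamma=\beta^2/\sigma$.

The number $-\sigma$ is the Schwarzian derivative of $g$ at $\alpha$, so $\sigma>0$ is the usual non-degeneracy condition for a continuous period doubling.

**Theorem 1.3.** *At a regular critical point:*

1. *As $t\to\infty$,*
$$\mathbf P[N>t]\sim\frac{2\pi^2\beta}{\sigma\log^2t}.\tag{1.1}$$
2. *Conditionally on $\mathcal T\ge n$, the ratio $(\log N)/\mathcal T^{1/4}$ converges in probability to $\pi(\gamma/3)^{1/4}$ as $n\to\infty$.*

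**Theorem 1.4.** *Let $\omega_0$ be a regular critical point, and put*
$$K=\frac{\sqrt\pi\,\Gamma(1/4)^2}{4}\Big(\frac\gamma6\Big)^{1/4},$$
*with $\gamma$ evaluated at $\omega_0$. For $\omega$ near $\omega_0$, draws have positive probability exactly when $\varepsilon<0$. As $\omega\to\omega_0$ with $\varepsilon\neq0$,*
$$\log\mathbf E[N;N<\infty]\sim\begin{cases}K\,\varepsilon^{-1/4}&\text{if }\varepsilon>0,\\[2pt] (K/\sqrt2)\,|\varepsilon|^{-1/4}&\text{if }\varepsilon<0.\end{cases}$$

In [7, 8] the winner is assumed to finish as quickly as she can. Let $\widehat N$ be the size of the strategy that always makes a fastest winning move, choosing the first-born child when there is a tie. Near criticality this strategy is much larger, on average, than the smallest one.

**Theorem 1.5.** *As $\omega$ tends to a regular critical point with $\varepsilon\ne0$,*
$$\frac{\log\mathbf E[\widehat N;N<\infty]}{\log\mathbf E[N;N<\infty]}\longrightarrow\frac{2\sqrt3}{\pi}=1.1026\ldots$$

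These theorems apply along all the critical curves found in [8]. We write $\tau$ for the parameter called $\pi$ there.

**Theorem 1.6.** *Let $p+q>0$ and $d,r\ge2$. Every parameter satisfying one of the following equations is a regular critical point, with the stated values of $\beta$ and $\gamma$. The Poisson row also holds for $p=q=0$.*

| $\chi$ | critical equation | $\beta$ | $\gamma$ |
|---|---|---|---|
| Poisson$(\lambda)$ | $s\lambda e^{-\lambda q}=e$ | $\lambda$ | $2$ |
| Binomial$(d,\tau)$ | $s\tau(1-\tau q)^{d-1}=\frac{(d+1)^{d-1}}{d^d}$ | $\frac{(d^2-1)\tau}{d(1-\tau q)}$ | $\frac{2(d-1)}{d+1}$ |
| Negative Binomial$(r,\tau)$ | $(r-1)^{r+1}(1-\tau)s\tau^r=r^r(q+\tau-q\tau)^{r+1}$ | $\frac{(r^2-1)(1-\tau)}{r(q+\tau-q\tau)}$ | $\frac{2(r+1)}{r-1}$ |
| $\chi(d)=\tau=1-\chi(0)$ | $s\tau\{\tau(1-q)+p(1-\tau)\}^{d-1}=\frac{(d+1)^{d-1}}{d^d}$ | $\frac{d^2-1}{d\{\tau(1-q)+p(1-\tau)\}}$ | $\frac{2(d-1)}{d+1}$ |

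We do not treat the asymptotics at discontinuous or degenerate transitions, or the cost of *finding* a smallest strategy.

### 1.4. Motivation and related work

A winning strategy is a proof that the game is won. Its least size obeys the min-and-sum recursion on which proof-number search is built [1].

For games on GW trees, earlier work concerns mainly depth. Holroyd and Martin [7, Theorem 6] showed that the expected duration is finite in the interior of the region without draws, and infinite at the boundary points belonging to that region; see also [8, Theorem 1.7]. Guo et al. [6] study an equivalent model with bounded degrees and no targets. They find the critical growth of the duration on regular trees. They also show that a level-by-level search has bounded mean cost strictly inside the regime without draws, whereas no search has this property at the threshold. Theorem 1.1 is close to these results. We know of no earlier version of Theorems 1.3–1.5.

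The closest work in method is that of Auffinger and Cable [2] on Pemantle's min-plus tree, where each vertex of a binary tree of depth $n$ takes a minimum or a sum according to a fair coin. There the logarithm of the root value has order $\sqrt n$, with a random limiting coefficient. We borrow two ideas from [2]: comparison with test distributions that vary slowly on the logarithmic scale, and the computation by which $\pi^2/6$ measures the difference between a sum and a maximum. Broad classes of related recursions are treated in [4, 9], and near-critical series-parallel graphs in [3, 5].

In the game, sums and minima alternate, and we study a stationary law on an infinite tree. The effect found in [2] competes with the cubic drift of $g^{(2)}$, and this competition produces the exponent $1/4$.

### 1.5. Organization

Section 2 derives the recurrence relations and proves Theorem 1.1. Section 3 contains the main estimate. Theorems 1.3, 1.4, 1.5 and 1.6 are proved in Sections 4, 5, 6 and 7 respectively.

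## 2. The size of a winning strategy on the rooted Galton–Watson tree

### 2.1. Recurrence relations

Let $W$ and $L$ be the events that the first and the second player, respectively, has a winning strategy. Put $W_n=W\cap\{\mathcal T<n\}$ and $L_n=L\cap\{\mathcal T<n\}$, with probabilities $w_n$ and $\ell_n$. As in [8, §3],
$$w_0=\ell_0=0,\qquad w_{n+1}=g(1-\ell_n),\qquad 1-\ell_{n+1}=g(w_n).\tag{2.1}$$
Thus $w_{n+2}=g^{(2)}(w_n)$ and $w_n\uparrow w$. Since $g^{(2)}$ is strictly increasing, $w_n<w$ for all $n$.

Let $X=N$ on $W$ and $X=\infty$ otherwise. Define $Y$ in the same way from $L$. Then $(X,Y)=(1,\infty)$ if the root is a trap, and $(X,Y)=(\infty,1)$ if it is a target. If it is safe and has $Z$ children, with values $(X_i,Y_i)$, then
$$X=1+\min_{i\le Z}Y_i,\qquad Y=1+\sum_{i\le Z}X_i,\tag{2.2}$$
where an empty minimum is $\infty$.

Write $F(t)=\mathbf P[X\le t]$, $\overline X(t)=\mathbf P[t<X<\infty]=w-F(t)$ and $\overline Y(t)=\mathbf P[t<Y<\infty]$. For $t\ge0$, (2.2) gives $F(t+1)=g(\mathbf P[Y>t])$, that is,
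$$\overline X(t+1)=s\big\{G(w^*+\overline Y(t))-G(w^*)\big\}.\tag{2.3}$$

Now let $H$ be the distribution function of any $[0,\infty]$-valued random variable. Take $\xi_1,\xi_2,\ldots$ i.i.d. with this law, independent of $Z\sim\chi$, and define
$$R_H(t)=\mathbf P\Big[\max_{i\le Z}\xi_i\le t<\sum_{i\le Z}\xi_i\Big],\qquad \mathcal AH(t)=g\Big(1-q-s\,\mathbf P\Big[\sum_{i\le Z}\xi_i\le t\Big]\Big).$$
Applying (2.2) twice gives
$$F(t+2)=\mathcal AF(t)\qquad(t\ge0).\tag{2.4}$$
Put $\Delta(y)=g^{(2)}(y)-y$. With $y=H(t)$, we have $\mathbf P[\sum\xi_i\le t]=G(y)-R_H(t)$, and therefore
$$\mathcal AH(t)=y+\Delta(y)-Q_H(t),\qquad Q_H(t)=s\big\{G(g(y)+sR_H(t))-G(g(y))\big\}.\tag{2.5}$$
Convexity of $G$ yields
$$s^2G'(g(y))\,R_H(t)\le Q_H(t)\le s^2G'\big(g(y)+sR_H(t)\big)R_H(t).\tag{2.6}$$

**Lemma 2.1.** *Let $t_0\ge0$. If $H\le F$ on $[0,t_0+2]$ and $H(t+2)\le\mathcal AH(t)$ for all $t\ge t_0$, then $H\le F$ everywhere. The same holds with the three inequalities involving $H$ reversed.*

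*Proof.* The value $\mathcal AH(t)$ depends only on the restriction of $H$ to $[0,t]$, and it is increasing in that restriction by stochastic domination. Suppose $H\le F$ on $[0,T]$, where $T\geq t_0+2$. For $t_0\le t\le T$ we then have $H(t+2)\le\mathcal AH(t)\le\mathcal AF(t)=F(t+2)$. So $H\le F$ on $[0,T+2]$, and induction finishes the proof. The reversed case is identical. ∎

### 2.2. Proof of Theorem 1.1

Let $\theta=sG'(w)$ and $\theta^*=sG'(w^*)$, so that $\theta\theta^*=(g^{(2)})'(w)$. For $n\le\infty$ put
$$m_X(n)=\mathbf E[X\wedge n;W]=\int_0^n\overline X,\qquad m_Y(n)=\mathbf E[Y\wedge n;L]=\int_0^n\overline Y.$$
At a safe root, $L$ occurs exactly when all the $X_i$ are finite. Hence (2.2) gives
$$m_Y(n)\le\mathbf P[L]+\theta\,m_X(n),\quad\text{with equality for }n=\infty.\tag{2.7}$$
By (2.3), $\overline X(t+1)\ge\theta^*\overline Y(t)$. Thus $m_X(\infty)\ge w+\theta^*m_Y(\infty)\ge w+\theta\theta^*m_X(\infty)$, and a finite mean forces $\theta\theta^*<1$.

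Conversely, let $\theta_T=sG'(w^*+\overline Y(T))$. For $t\ge T$, (2.3) gives $\overline X(t+1)\le\theta_T\overline Y(t)$, and so $m_X(n)\le T+1+\theta_Tm_Y(n)$. Insert (2.7), solve for $m_X(n)$ with $n$ finite, and let $n\to\infty$. We obtain
$$\mathbf E[N;N<\infty]\le1+(1+\theta)\,\frac{T+1+\theta_T}{1-\theta\theta_T}\qquad\text{whenever }\theta\theta_T<1.\tag{2.8}$$
Since $\theta_T\to\theta^*$ as $T\to\infty$, the first assertion follows. In the absence of draws, $\theta\theta^*=(1-\varepsilon)^2$, which gives the second. ∎

## 3. The distribution of the size near a regular critical point

### 3.1. An outline of the technique

In Sections 3–6 we fix a regular critical point $\omega_0$, with fixed point $\alpha_0$. The constants $\beta,\sigma,\gamma$ and
$$\kappa=\pi^2\beta/12$$
refer to $\omega_0$, while all other quantities refer to $\omega$. As $\omega\to\omega_0$, the function $G$ converges uniformly on $[0,1]$, and each of its derivatives converges uniformly on compact subsets of $[0,1)$.

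If $tH'(t)$ is small and slowly varying, and $H(t)$ is near $w$, then $Q_H(t)$ is close to $\kappa\,(tH'(t))^2$. So (2.4) and (2.5) suggest the equation $\kappa\,(tF')^2=\Delta(F)$. We build test functions from this equation and compare them with $F$ by Lemma 2.1.

### 3.2. A cubic approximation

Let $\nu=\sqrt{6|\varepsilon|/\sigma}$, and for $b\geq 0$ define
$$\psi(b)=\begin{cases}\frac\sigma3\,b\,(b^2+\nu^2)&\text{if }\varepsilon\ge0,\\[2pt] \frac\sigma3\,b\,(b+\nu)(b+2\nu)&\text{if }\varepsilon<0,\end{cases}\qquad\qquad\Lambda(b)=\int_b^\infty\frac{dz}{\sqrt{\psi(z)}}.$$
In both cases
$$\psi(b)\ge2|\varepsilon|b+\sigma b^3/3,\qquad 2|\varepsilon|+\sigma b^2\le\psi'(b)\le3\psi(b)/b.\tag{3.1}$$
We use the two Beta integrals
$$\int_0^\infty\frac{dz}{\sqrt{z^3+z}}=\tfrac12B(\tfrac14,\tfrac14)=\frac{\Gamma(1/4)^2}{2\sqrt\pi},\qquad\int_1^\infty\frac{dz}{\sqrt{z^3-z}}=\tfrac12B(\tfrac14,\tfrac12)=\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}}.$$
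Rescaling by $\nu$ when $\varepsilon\neq0$, and integrating directly when $\varepsilon=0$, gives
$$\sqrt\kappa\,\Lambda(0)=\begin{cases}K\varepsilon^{-1/4}&\text{if }\varepsilon>0,\\ (K/\sqrt2)|\varepsilon|^{-1/4}&\text{if }\varepsilon<0,\end{cases}\qquad\quad\sqrt\kappa\,\Lambda(b)=\pi\sqrt{\frac{\beta}{\sigma b}}\quad\text{if }\varepsilon=0.\tag{3.2}$$

**Lemma 3.1.** *As $\omega\to\omega_0$, each of $w,\alpha,w^*$ tends to $\alpha_0$. As $(\omega,b)\to(\omega_0,0)$ with $b\ge0$,*
$$-\Delta'(w-b)=(1+o(1))\,\psi'(b),\qquad\Delta(w-b)=(1+o(1))\,\psi(b).\tag{3.3}$$
*There is $c>0$ such that, for all $\omega$ near $\omega_0$, we have $\Delta(w-b)\ge cb^3$ for $0\le b\le w$. For such $\omega$, we have $w<\alpha$ if and only if $\varepsilon<0$.*

*Proof.* The points $w,\alpha,w^*$ are zeros of $\Delta$. The function $\Delta$ converges uniformly, and the only zero of its limit is $\alpha_0$. This proves the first claim, and shows that $\varepsilon\to0$.

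Since $g'(\alpha)=\varepsilon-1$, we have $-\Delta'(\alpha)=2\varepsilon-\varepsilon^2$ and $\Delta''(\alpha)=g''(\alpha)g'(\alpha)\,\varepsilon$. At $\omega_0$,
$$\Delta'''(\alpha_0)=-2g'''(\alpha_0)-3g''(\alpha_0)^2=-2\sigma.$$
By Taylor's theorem, as $(\omega,u)\to(\omega_0,0)$,
$$-\Delta'(\alpha-u)=2\varepsilon+\sigma u^2+o(|\varepsilon|+u^2),\qquad\Delta(\alpha-u)=u\big\{2\varepsilon+\sigma u^2/3+o(|\varepsilon|+u^2)\big\}.$$

If $\varepsilon\ge0$, the second expansion forces $w=\alpha$, and $\psi'(b)=2\varepsilon+\sigma b^2$. If $\varepsilon<0$, then $\Delta$ is negative just to the left of $\alpha$, so $w<\alpha$. The second expansion then gives $\alpha-w=(1+o(1))\nu$, and in this case $\psi'(b)=2\varepsilon+\sigma(\nu+b)^2$.

In either case take $u=\alpha-w+b$ in the first expansion. This gives $-\Delta'(w-b)=\psi'(b)+o(|\varepsilon|+b^2)$. Now (3.3) follows from (3.1) and integration.

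The bound $\Delta(w-b)\ge cb^3$ follows from (3.3) for small $b$. For the remaining $b$ it follows from uniform convergence, because the limit of $\Delta$ is positive on $[0,\alpha_0)$. ∎

### 3.3. The difference between a sum and a maximum

Let $D=\{(u,v)\in(0,1]^2:u+v>1\}$, and put
$$J^+(\zeta)=\iint_D\frac{du\,dv}{(uv)^{1+\zeta}},\qquad J^-(\delta)=\iint_{D\cap(\delta,1]^2}\frac{du\,dv}{uv}.$$
The first integral is finite for $\zeta<1$. As $\zeta,\delta\downarrow0$, both tend to $\int_0^1-\log(1-u)\,du/u=\pi^2/6$.

**Lemma 3.2.** *Let $t>0$ and $y=H(t)$.*

1. *Suppose $H(0)=0$, $H$ is absolutely continuous on $[0,t]$, and $xH'(x)\le\rho\,(t/x)^\zeta$ a.e. there, where $0\le\zeta\le1/4$. Then*
$$R_H(t)\le\tfrac12G''(y)J^+(\zeta)\rho^2+3\rho^3\sum_{m\ge3}m^6y^{m-3}.$$
2. *Suppose $0<\delta<1$, $H$ is absolutely continuous on $[\delta t,t]$, and $xH'(x)\ge\rho$ a.e. there. Then*
$$R_H(t)\ge\tfrac12G''(H(\delta t))J^-(\delta)\rho^2.$$

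*Proof.* Rescale so that $t=1$, and condition on $Z=m\ge2$.

(1) The probability that all the $\xi_i$ are at most $1$ and some two of them have sum above $1$ is at most $\binom m2y^{m-2}J^+(\zeta)\rho^2$.

On the rest of the event defining $R_H(1)$ we have $m\ge3$. The three largest values $u\ge v\ge z$ then satisfy $u\ge1/m$ and $1-v-mz<u\le1-v$. So $u$ lies in an interval of length at most $mz$, on which the density is at most $\rho m^2$. This part has probability at most
$$m^3y^{m-3}\rho^3\int_0^1\!\!\int_0^v m^3z\,(vz)^{-1-\zeta}\,dz\,dv=\frac{m^6y^{m-3}\rho^3}{(1-\zeta)(1-2\zeta)}\le3m^6y^{m-3}\rho^3.$$
Now average over $m$.

(2) It suffices that exactly two of the $\xi_i$ lie in $(\delta,1]$, that their sum exceeds $1$, and that the others lie in $[0,\delta]$. This has probability at least $\binom m2H(\delta)^{m-2}J^-(\delta)\rho^2$. Again average over $m$. ∎

### 3.4. The main estimate

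**Proposition 3.3.** *For each $\eta\in(0,1)$ there are $M<\infty$ and $\bar b>0$ such that, for all $\omega$ near $\omega_0$ and all $0<b\le\bar b$:*

1. *$\overline X(t)\le b$ whenever $\log t\ge(1+\eta)\sqrt\kappa\,\Lambda(b)+M\log(2/b)$;*
2. *$\overline X(t)\ge b$ whenever $\log t\le(1+\eta)^{-1}\sqrt\kappa\,\Lambda(b)-M$.*

*Proof of (1).* Let $M\ge6$. For $0<b\le w$ put
$$t^+(b)=2\,(w/b)^M\exp\big\{(1+\eta)\sqrt\kappa\,(\Lambda(b)-\Lambda(w))\big\}.$$
This is a decreasing bijection onto $[2,\infty)$. Define $H=0$ on $[0,2]$ and $H(t^+(b))=w-b$. It is enough to prove that $H\le F$.

At $t=t^+(b)$ we have $tH'(t)=\rho(b)$, where
$$\frac1{\rho(b)}=\frac Mb+(1+\eta)\sqrt{\frac\kappa{\psi(b)}}.$$
Consequently
$$\rho(b)\le b/M,\qquad\kappa\rho(b)^2\le(1+\eta)^{-2}\psi(b).\tag{3.4}$$
By (3.1), $0\le\rho'(b)\le3\rho(b)/(2b)\le3/(2M)$. Since $d\log\rho/d\log t=-\rho'(b)$, Lemma 3.2(1) applies with $\rho=\rho(b)$ and $\zeta=3/(2M)$. The series in that lemma is uniformly bounded, because $w$ stays away from $1$.

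We claim that, for $M$ large and $\omega$ near $\omega_0$,
$$Q_H(t^+(b))\le(1+\eta)^{-1}\Delta(w-b)\qquad(0<b\le w).\tag{3.5}$$
At $\omega_0$ we have $s^2G'(\alpha_0)G''(\alpha_0)=\beta$. So (2.6) and Lemma 3.2(1) give
$$Q_H(t^+(b))\le(\kappa+o(1))\,\rho(b)^2\qquad\text{as }(\omega,b,M)\to(\omega_0,0,\infty).$$
By (3.3) and (3.4), there is therefore $b'>0$ such that (3.5) holds for $b\le b'$, for all large $M$ and all $\omega$ near $\omega_0$.

For $b\ge b'$, the right side of (3.5) is bounded below by Lemma 3.1, while $R_H=O(M^{-2})$ uniformly. As $G$ converges uniformly to a continuous function, $Q_H\to0$ uniformly when $(\omega,M)\to(\omega_0,\infty)$. This proves the claim.

Now take any $t\ge0$ and write $H(t)=w-b$. Note that $Q_H=0$ on $[0,2]$. From (2.5), (3.5) and Lemma 3.1,
$$\mathcal AH(t)-H(t)\ge\tfrac\eta2\,\Delta(w-b)\ge\tfrac\eta2\,cb^3.$$
On the other hand, $H'(x)\le1/(Mx)$ for $x>2$, so
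$$H(t+2)-H(t)\le\frac2{M\max\{t,2\}}\le\frac1M\Big(\frac bw\Big)^3.$$
For large $M$ it follows that $H(t+2)\le\mathcal AH(t)$. Lemma 2.1 with $t_0=0$ gives $H\le F$.

*Proof of (2).* Choose $\delta\in(0,1)$ with $(1+\eta)J^-(\delta)\ge\pi^2/6$. For $0<b\le\bar b$ put
$$t^-(b)=\delta\exp\big\{(1+\eta)^{-1}\sqrt\kappa\,(\Lambda(b)-\Lambda(\bar b))\big\}.$$
Define $H=w-\bar b$ on $[0,\delta]$ and $H(t^-(b))=w-b$. If $t^-(0+)$ is finite, let $H=w$ from that point on. By (3.1), $\Lambda(\bar b)$ is bounded uniformly in $\omega$, so it is enough to prove that $H\ge F$.

At $t=t^-(b)$ we have $tH'(t)=(1+\eta)\sqrt{\psi(b)/\kappa}$, which decreases as $t$ increases. If $t\ge1$, Lemma 3.2(2) and (2.6) therefore give
$$Q_H(t)\ge(1+\eta)\,\frac{s^2G'(w^*)G''(w-\bar b)}\beta\,\psi(b).$$
The fraction tends to $1$ as $(\omega,\bar b)\to(\omega_0,0)$. So, by (3.3), $Q_H(t)\ge\Delta(w-b)$ when $\bar b$ is small and $\omega$ is near $\omega_0$. Hence $\mathcal AH(t)\le H(t)\le H(t+2)$. This conclusion also holds where $H(t)=w$, since $\Delta(w)=0$.

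Finally, (2.4) and (2.5) give $F(3)\le F(4)\le g^{(2)}(g^{(2)}(0))=w_4$. At $\omega_0$ we have $w_4<w$. Thus $F\le w-\bar b\le H$ on $[0,3]$ when $\bar b$ is small and $\omega$ is near $\omega_0$. Lemma 2.1 with $t_0=1$ gives $H\ge F$. ∎

## 4. The smallest winning strategy at a regular critical point

In this section $\omega=\omega_0$, so $w=w^*=\alpha$ and $sG'(\alpha)=1$.

### 4.1. Proof of part (1) of Theorem 1.3

Apply Proposition 3.3 with $b=a/\log^2t$, for constants $a$ on either side of $\pi^2\beta/\sigma$ and for $\eta$ small. By (3.2),
$$\overline X(t)\sim\frac{\pi^2\beta}{\sigma\log^2t}.\tag{4.1}$$
By (2.3), $\overline Y(t)\sim\overline X(t+1)$. Adding the two tails gives (1.1). ∎

### 4.2. Proof of part (2) of Theorem 1.3

Let $b_n=w-w_n$. By (3.3), $b_{n+2}=b_n-(\sigma/3+o(1))b_n^3$. Hence $b_{n+2}^{-2}-b_n^{-2}\to2\sigma/3$, and
$$b_n\sim\sqrt{3/(\sigma n)}.\tag{4.2}$$
The next lemma says that the events $W_n$ and $\{X\le t\}$ are almost nested. Put
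$$e_1=\mathbf P[W,\ \mathcal T<n,\ N>t],\qquad e_2=\mathbf P[W,\ \mathcal T\ge n,\ N\le t].$$

**Lemma 4.1.** *There is $C<\infty$ such that $e_1e_2\le Cb_n^3$ for all large $n$ and $t$.*

*Proof.* Let $U$ and $V$ be the probabilities of the union and the intersection of $W_n$ and $\{X\le t\}$. Then $w_n=V+e_1$, $F(t)=V+e_2$ and $U=V+e_1+e_2$. Since $G''$ is nondecreasing,
$$G(w_n)+G(F(t))-G(V)\le G(U)-G''(V)e_1e_2.$$

Let $B=L_{n+1}\cup\{Y\le t+1\}$. At a safe root, $B$ requires that $W_n$ hold at every child or that $X\le t$ hold at every child. By inclusion–exclusion and the last inequality,
$$1-\mathbf P[B]\ge g(U)+sG''(V)e_1e_2.$$

The event $W_{n+2}\cup\{X\le t+2\}$ occurs exactly when the root is a trap, or is safe and has a child at which $B$ holds. Its probability is at least $U$, so
$$U\le g(1-\mathbf P[B])\le g^{(2)}(U)-sG''(V)e_1e_2.$$
In the last step we used $g(U)\ge\alpha$ and $g'\le-1$ on $[\alpha,1)$.

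Thus $sG''(V)e_1e_2\le\Delta(U)$. Since $w_n\le U\le w$, (3.3) gives $\Delta(U)=O(b_n^3)$. Also $sG''(V)\to\beta>0$ as $n,t\to\infty$. ∎

Let $c_*=\pi(\gamma/3)^{1/4}$, and take $\log t=cn^{1/4}$ for a constant $c>0$. By (4.1) and (4.2),
$$e_1-e_2=\overline X(t)-b_n=\big((c_*/c)^2-1+o(1)\big)\,b_n.$$
If $c>c_*$, then $e_2$ is at least a positive multiple of $b_n$. If $c<c_*$, the same is true of $e_1$. Lemma 4.1 therefore gives
$$e_1=O(1/n)\quad\text{if }c>c_*,\qquad\quad e_2=O(1/n)\quad\text{if }c<c_*.\tag{4.3}$$

Fix $\eta\in(0,c_*)$, and let $n_j=\lceil(1+\eta')^jn\rceil$ with $\eta'>0$ small in terms of $\eta$. Suppose that $n$ is large, $n_j\le\mathcal T<n_{j+1}$, and $|\mathcal T^{-1/4}\log N-c_*|>\eta$. Then
$$\log N>(c_*+\eta/2)\,n_{j+1}^{1/4}\qquad\text{or}\qquad\log N\le(c_*-\eta/2)\,n_j^{1/4}.$$
Summing (4.3) over $j\ge0$ gives
$$\mathbf P\big[W,\ \mathcal T\ge n,\ |\mathcal T^{-1/4}\log N-c_*|>\eta\big]=O(1/n).\tag{4.4}$$

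If the root is safe and $L$ holds at exactly one child, then $W$ holds, and both $\mathcal T$ and $N$ exceed their values at that child by $1$. Since $sG'(w^*)=1$, it follows that for every set $E$,
$$\mathbf P[L,\ (\mathcal T+1,N+1)\in E]\le\mathbf P[W,\ (\mathcal T,N)\in E].$$
As $\eta$ is arbitrary, (4.4) therefore also holds with $L$ in place of $W$. Finally, $\mathbf P[\mathcal T\ge n]\ge b_n$, which has order $n^{-1/2}$. Dividing by this probability completes the proof. ∎

## 5. The expected size near a regular critical point

*Proof of Theorem 1.4.* The assertion about draws is contained in Lemma 3.1. Fix $\eta\in(0,1)$, and apply Proposition 3.3 with $b=\varepsilon^2$. By (3.1),
$$0\le\Lambda(0)-\Lambda(\varepsilon^2)\le\sqrt{2|\varepsilon|}.\tag{5.1}$$

For the lower bound, use $\mathbf E[N;N<\infty]\ge t\,\overline X(t)$ and part (2) of the proposition. This gives
$$\log\mathbf E[N;N<\infty]\ge(1+\eta)^{-1}\sqrt\kappa\,\Lambda(0)-O\big(\log(1/|\varepsilon|)\big).$$

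For the upper bound, let $\log T=(1+\eta)\sqrt\kappa\,\Lambda(0)+M\log(2/\varepsilon^2)$. By part (1) and (2.3), $\overline Y(T)\le\overline X(T+1)/\theta^*=O(\varepsilon^2)$. So (3.3) at $b=0$ and (3.1) give, for $\omega$ near $\omega_0$,
$$1-\theta\theta_T=-\Delta'(w)-O(\varepsilon^2)\ge|\varepsilon|.$$
Now (2.8) yields
$$\log\mathbf E[N;N<\infty]\le(1+\eta)\sqrt\kappa\,\Lambda(0)+O\big(\log(1/|\varepsilon|)\big).$$
Since $\eta$ is arbitrary and $\Lambda(0)$ has order $|\varepsilon|^{-1/4}$,
$$\log\mathbf E[N;N<\infty]\sim\sqrt\kappa\,\Lambda(0).\tag{5.2}$$
The theorem follows from (3.2). ∎

## 6. The size of the fastest winning strategy

We prove that
$$\log\mathbf E[\widehat N;N<\infty]\sim\sqrt\beta\,\Lambda(0).\tag{6.1}$$
Theorem 1.5 then follows from (5.2), because $\sqrt{\beta/\kappa}=2\sqrt3/\pi$.

### 6.1. A recurrence relation for the conditional mean

Let $A_n=\mathbf E[\widehat N;W_n]$. When $w_n>w_{n-1}$, let $S_n=\mathbf E[\widehat N\mid W_n\setminus W_{n-1}]$. By (2.1), $S_{n+2}$ is defined exactly when $S_n$ is. At least one of $S_1=1$ and $S_2=2$ is defined, and undefined terms are omitted below.

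As in (2.7),
$$\mathbf E[\widehat N;L_{n+1}]=\ell_{n+1}+sG'(w_n)A_n.\tag{6.2}$$
So it suffices to prove (6.1) with $A_\infty=\lim A_n$ in place of the expectation.

Given $W_{n+2}\setminus W_{n+1}$, the winner's first move depends only on the outcomes and durations at the children. The subtree she enters therefore has the law of the labelled tree conditioned on $L_{n+1}\setminus L_n$. By (6.2) and (2.1),
$$S_{n+2}=2+\frac{G'(w_n)A_n-G'(w_{n-1})A_{n-1}}{G(w_n)-G(w_{n-1})}.$$
Let $A(y)$ be the piecewise linear function with $A(w_n)=A_n$. Its slope on $(w_{n-1},w_n)$ is $S_n$. Cauchy's mean value theorem, applied to $G'A$ and $G$, gives $y_n\in(w_{n-1},w_n)$ with
$$S_{n+2}=S_n+2+\frac{G''(y_n)}{G'(y_n)}\,A(y_n).\tag{6.3}$$

The function $yG''(y)/G'(y)$ is nondecreasing, because $\log G'(e^x)$ is convex. It is therefore bounded on $(0,w]$, uniformly for $\omega$ near $\omega_0$. Also $A(y_n)\le y_n\max_{i\le n}S_i$. By (6.3) and induction, each fixed $S_n$ is bounded for $\omega$ near $\omega_0$.

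### 6.2. Proof of Theorem 1.5

Fix a small $\eta>0$ and put $\beta_\pm=(1\pm\eta)\beta$. Write $b_n=w-w_n$ and
$$\Delta_j=\Delta(w_{2j})=b_{2j}-b_{2j+2}.$$
By Lemma 3.1 we can fix $j_0$ such that, for $\omega$ near $\omega_0$ and $w_{2j_0}\le y<w$,
$$\beta_-\le\frac{G''(y)}{G'(y)}\le\beta_+,\qquad-\eta\le\Delta'(y)\le0,\qquad\Big|\frac{\Delta(y)}{\psi(w-y)}-1\Big|\le\eta.$$
For $j\ge j_0$, the function $\Delta$ then lies between $(1-\eta)\Delta_j$ and $\Delta_j$ on $[w_{2j},w_{2j+2}]$. Hence
$$\sqrt{\Delta_j}=\frac{b_{2j}-b_{2j+2}}{\sqrt{\Delta_j}}=(1+O(\eta))\big\{\Lambda(b_{2j+2})-\Lambda(b_{2j})\big\}.\tag{6.4}$$
Moreover $\sum_j\Delta_j\le1$. The number $b_{2j_0}$ stays away from $0$ as $\omega\to\omega_0$, so $\Lambda(b_{2j_0})=O(1)$.

Let $a_j=A_{2j}$, and let $S_j^+$ and $S_j^-$ be the larger and the smaller of $S_{2j+1}$ and $S_{2j+2}$. For $j\ge j_0$, the definitions and (6.3) give
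$$a_j+\Delta_jS_j^-\le a_{j+1}\le a_j+\Delta_jS_j^+,$$
$$S_{j+1}^-\ge S_j^-+\beta_-a_j,\qquad S_{j+1}^+\le S_j^++2+\beta_+a_{j+1}.$$
Define
$$\Phi_j^+=\sqrt{\Delta_j}\,S_j^++\sqrt{\beta_+}\,(a_j+2/\beta_+),\qquad\Phi_j^-=\sqrt{\Delta_j}\,S_j^-+\sqrt{\beta_-}\,a_j.$$
Substituting the inequalities above and using $\Delta_{j+1}\le\Delta_j$, we get
$$\Phi_{j+1}^+\le\big(1+\sqrt{\beta_+\Delta_j}+\beta_+\Delta_j\big)\Phi_j^+,\qquad\Phi_{j+1}^-\ge\sqrt{\frac{\Delta_{j+1}}{\Delta_j}}\,\big(1+\sqrt{\beta_-\Delta_j}\big)\Phi_j^-.\tag{6.5}$$

By §6.1, $\Phi_{j_0}^+$ is bounded. So the first inequality in (6.5), together with (6.4), gives
$$\log A_\infty\le(1+O(\eta))\sqrt\beta\,\Lambda(0)+O(1).$$

For the lower bound, let $k$ be the first index with $b_{2k}\le\varepsilon^2$. For $\omega$ near $\omega_0$ we have $k>j_0$. Since $\Delta_{k-1}\le\eta\, b_{2k-2}$, we have $b_{2k}\ge(1-\eta)\varepsilon^2$, and then $\Delta_k\ge|\varepsilon|^3$ by (3.1).

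As $\Phi_{j_0}^-\ge\sqrt{\Delta_{j_0}}$, the second inequality in (6.5) gives, for a constant $c>0$,
$$A_\infty\ge a_k+\Delta_kS_k^-\ge c\sqrt{\Delta_k}\,\Phi_k^-\ge c\,\Delta_k\prod_{j=j_0}^{k-1}\big(1+\sqrt{\beta_-\Delta_j}\big).$$
Using $\log(1+x)\ge x-x^2/2$, (6.4) and (5.1), we conclude that
$$\log A_\infty\ge(1-O(\eta))\sqrt\beta\,\Lambda(0)-O\big(\log(1/|\varepsilon|)\big).$$
Let $\omega\to\omega_0$ and then $\eta\to0$. This proves (6.1). ∎

**Remark 6.1.** By (2.1), $\mathbf E[\mathcal T;\mathcal T<\infty]$ is comparable to $\sum_jb_{2j}$. The argument for (6.4) shows that this sum is comparable to $\int_0^1b\,db/\psi(b)$, which has order $|\varepsilon|^{-1/2}$. This is the order of the expected duration quoted in §1.1.

## 7. When $\chi$ belongs to one of the four classical families

*Proof of Theorem 1.6.* On each of the four curves the probability of a draw is $0$, by [8, Theorems 1.3–1.6]. For Poisson$(e)$ with $p=q=0$, this is [7, Proposition 3(ii)]. It remains to check that $\varepsilon=0$ and to compute $\beta$ and $\sigma$.

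In the Poisson case, the critical equation says that $g'=-1$ at $1-q-1/\lambda$, and this point is then fixed by $g$. Thus $\varepsilon=0$, $\beta=\lambda$ and $\sigma=\lambda^2/2$.

In the other three cases use the variables $z=1-\tau+\tau x$, $z=1-(1-\tau)x$ and $z=x$, respectively. They conjugate $g$ to the decreasing map $z\mapsto c-c'z^k$ on $(0,\infty)$, where $(c,c',k)$ equals
$$(1-\tau q,\ s\tau,\ d),\qquad\big(q+\tau-q\tau,\ -(1-\tau)s\tau^r,\ -r\big),\qquad\big(\tau(1-q)+p(1-\tau),\ s\tau,\ d\big).$$
Each critical equation says that $c'kz^{k-1}=1$ at $z=kc/(k+1)$. At this point $c-c'z^k=c-z/k=z$. So it is the fixed point, and $\varepsilon=0$.

Let $h=dz/dx$. Since $G'$ is proportional to $z^{k-1}$,
$$\beta=\frac{(k-1)h}z,\qquad\sigma=\frac{(k^2-1)h^2}{2z^2}>0,\qquad\gamma=\frac{2(k-1)}{k+1}.$$
These are the values in the table. ∎

For the binary tree with $q=0$, the critical point is $p=1/4$, where $\beta=3/2$ and $\gamma=2/3$. Also $\varepsilon=2-\sqrt{5-4p}\sim p-1/4$. Theorems 1.3 and 1.4 then give the two formulas in §1.1.
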